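# POLLUX: CAUSAL REGIMES OF LOGARITHMIC DURATION CAN BE LEARNED IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multivariate time series often alternates between hidden regimes, each with its own temporal causal graph. Methods such as CASTOR assume that a regime lasts at least $\zeta$ steps, and they begin by fitting one graph per window. Their guarantees concern the global optimum of a score, which they are not known to find. We determine how small $\zeta$ can be. Suppose that $K$ stable linear regimes are $\Delta^2$ apart in Kullback–Leibler rate. Our algorithm, POLLUX, recovers $K$ and every graph exactly from one unsegmented trajectory, in time polynomial in the problem size $N$, whenever $\zeta\ge C(\Delta^{-2}\log K+\log N)$. The graphs may be dense and have conflicting causal orders, and the schedule of regimes is arbitrary. Conversely, when $\zeta=o(\Delta^{-2}\log K)$, there are instances on which no estimator finds even one graph from polynomially many observations. For non-linear regimes that last at most a logarithmic factor longer, POLLUX reduces the problem in polynomial time to that of a single regime.

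## 1 INTRODUCTION

The causal relations in a multivariate time series (MTS) rarely stay fixed. Brain activity passes in and out of seizures, and climate variables interact differently from one season to the next. A natural model has finitely many recurring regimes, each governed by a directed acyclic graph (DAG) with lagged and instantaneous links. The learner is told neither the number of regimes nor the times at which they change.

CASTOR (Rahmani & Frossard, 2025a) makes this problem approachable through a minimum regime duration $\zeta$. It fits a graph to each of several windows and refines the partition by EM. Its theory concerns the exact maximizer of a score when data are plentiful. Two questions remain. Can any efficient algorithm find the regimes and their graphs? And how long must a regime last?

Fitting a dense graph on $d$ variables to one window takes at least $d$ observations. By contrast, an observer who already knows the $K$ models can recognize the active one in about $\log K$ steps. We show that a duration of this second kind is enough to learn the models from scratch. Our contributions are as follows.

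- For linear regimes, we recover the number of regimes and all graphs in polynomial time at logarithmic duration (Theorem 1), and then the regime indices (Corollary 1). We assume no sparsity, common causal order, Markov switching or linear independence of the parameters.
- For non-linear regimes, we estimate any bounded statistic of any single regime as if the partition were known (Theorem 2).
- We prove that the duration $\Delta^{-2}\log K$ cannot be improved, even with unlimited computation (Theorem 3).

The main new tool is a signed weighting of time points that cancels the effect of the unknown switches without locating them.

## 2 FRAMEWORK

We use the structural equation model of CASTOR. The times $\{1,\dots,T\}$ are partitioned into unknown sets $\mathcal E_1,\dots,\mathcal E_K$, and

$$X_t=g^u(X_t,X_{t-1},\dots,X_{t-L})+\epsilon_t\qquad(t\in\mathcal E_u),\tag{1}$$

with independent $\epsilon_t\sim\mathcal N(0,I_d)$. Each coordinate of $g^u$ depends only on its parents in a temporal causal graph $\mathcal G^u$, whose instantaneous links are acyclic. The partition is arbitrary but does not depend on the noise.

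**Definition 1** *(Minimum duration).* A *visit* is a maximal time interval contained in one $\mathcal E_u$. A *switch* is the first time of any visit other than the first. The MTS has *minimum duration* $\zeta$ if every visit has length at least $\zeta$.

By acyclicity, the *state* $S_t=(X_t,\dots,X_{t-L})$ obeys a recursion $S_t=F^u(S_{t-1},\epsilon_t)$. We take $S_0=0$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Assumption 1** *(Stability).* For some $\kappa\ge2$ and every $u$, the maps $g^u$ and $F^u$ are $\kappa$-Lipschitz and $|F^u(0,0)|\le\kappa\sqrt d$. Two runs of regime $u$ driven by the same noise satisfy $|S_j-S'_j|\le\kappa e^{-j/\kappa}|S_0-S'_0|$.

Each regime then has a stationary version, whose expectation we denote by $\mathbb E_u$.

**Assumption 2** *(Problem size).* We have $d\le N$, $1/N\le\Delta\le1$, and $|\mathcal E_u|\ge T/N$ for all $u$. In particular $K\le N$.

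We assume one of the following two separation conditions.

**Assumption 3** *(Linear case).* We have $g^u=\sum_{\tau=0}^LG^u_\tau X_{t-\tau}$, and every nonzero coefficient has absolute value at least $1/N$. For $u\ne v$, the transition densities satisfy

$$\mathbb E_u\log\frac{p_u(X_t\mid X_{t-1},\dots,X_{t-L})}{p_v(X_t\mid X_{t-1},\dots,X_{t-L})}\ge\Delta^2 .$$

**Assumption 4** *(Non-linear case).* We know a 1-Lipschitz feature map $\chi$ such that $|\mathbb E_u\chi(S)-\mathbb E_v\chi(S)|\ge\Delta$ for $u\ne v$. It has at most $N$ coordinates, satisfies $|\chi|\le N$, and is computable in $N$ operations.

**Conventions.** The constants $c,C$, and those in $O(\cdot)$, depend only on $\kappa$ and $L$. Exponents written $O(1)$ are absolute. We assume that $N$ exceeds a constant depending on $\kappa$ and $L$. Algorithms have random access to the data and use exact real arithmetic, random sampling and eigendecompositions.

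## 3 POLLUX: LEARNING REGIMES FROM SHORT VISITS

POLLUX receives the trajectory and $\zeta,\Delta,N,\kappa,L$, but not $K$. Put $n=\lfloor\min(\zeta,N^3)/10\rfloor$.

### 3.1 CANCELLING THE SWITCHES

A *view* is a fixed part of a window of $n$ observations, specified below. We write $P_u$ for its ideal law in regime $u$, and $S(Y)$ for the last state in a view $Y$. At time $t$ we take four views $\mathbf Y_t=(Y^1,\dots,Y^4)$ from the windows $(t+2in,\,t+2in+n]$, for $i=1,\dots,4$.

We would like four independent views of one regime. However, a constant fraction of the quadruples may straddle a switch, and the moments we need tolerate only polynomially small errors.

Let $\phi$ be a feature map with $|\phi|\le1/2$ whose means $\gamma_u=\mathbb E_u\phi(S)$ are at least $\alpha=N^{-10}$ apart. We give time $t$ the signed weight

$$\omega_t=\big\langle\phi(S_t)-\phi(S_{t-1}),\ \phi(S_{t+n})-\phi(S_{t-n})\big\rangle\in[-1,1].\tag{2}$$

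Its mean is negligible except just after a switch, and there the minimum duration places all four views in the new regime. After a switch from $v$ to $u$, the means telescope to $|\gamma_u-\gamma_v|^2>0$. Weighted averages therefore behave like averages over a mixture with nonnegative weights and no switches.

A regime whose visits are few and very long gets little weight from (2). For such regimes we use a second weight, with a parameter $B=N^{O(1)}$:

$$\omega'_t=\mathbf 1\{\Omega_t\le B^{-1/3}\},\qquad\Omega_t=\frac1B\sum_{t-B<r\le t}\omega_r.\tag{3}$$

### 3.2 LINEAR CAUSAL RELATIONSHIPS

To decide whether two views $Y,Y'$ come from the same regime, we evaluate polynomials at a vector $Z=Z(Y,Y')$. The polynomials lie in spaces $H_0=\mathbb R,H_1,\dots,H_m$. They are built one factor at a time from spaces $Q_j$ with $Q_jH_{j-1}\subset H_j$, and normalized using numbers $k_j$.

In the linear case a view is the whole window, and $P_u$ is its stationary Gaussian law. For small constants $c_1,c_2$, we set

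$$\phi(s)=\frac{ss^\top\mathbf 1\{|s|\le N^4\}}{2N^8},\qquad Z=c_2(Y+\mathrm iY'),\qquad m=\min\big(\lfloor c_1n\Delta^2\rfloor,\lceil\log_24N\rceil\big).$$

Here $H_j$ consists of the real homogeneous polynomials of degree $2j$, $Q_j=H_1$ and $k_j=\sqrt{j!}$. If the regimes agree, $Z$ is circularly symmetric, whatever the temporal dependence inside a window. If they differ, high powers of one quadratic form reveal it.

### 3.3 NON-LINEAR CAUSAL RELATIONSHIPS

Let $\ell=\lceil C_1(\Delta^{-2}+\log N)\rceil$ for a large constant $C_1$, and let $m=\min(\lfloor n/(2\ell)\rfloor,\lceil\log_24N\rceil)$. A view consists of $m$ blocks of length $\ell$ separated by gaps of length $\ell$. Under $P_u$ the blocks are independent and stationary.

We take $\phi=\chi/(2N)$. Let $\bar\chi_j(Y)$ be the average of $\chi$ over the states contained in block $j$. We set $Z=(Z_1,\dots,Z_m)$, where

$$Z_j=c_2\sqrt\ell\,\big(\bar\chi_j(Y)-\bar\chi_j(Y')\big)+\xi_j$$

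and $\xi_j\sim\mathcal N(0,I/2)$ is drawn afresh at each evaluation. Now $H_j$ consists of the forms that are linear in each of $z_1,\dots,z_j$, the space $Q_j$ consists of the linear forms in $z_j$, and $k_j=1$.

In both cases $H_m$ is too large to write down. We keep only a subspace of dimension at most $K^2$ in each $H_j$, following an idea of Liu & Li (2022).

**Algorithm 1** (POLLUX)

1. For each of the weights (2) and (3):
   - build the subspaces degree by degree, which gives a test of whether two views share a regime (Lemma 5);
   - combine tests against random reference views into filters that each retain a single regime (Lemma 6).
2. Merge duplicate filters and return their number.
3. In the linear case, estimate each regime's covariance through its filter and read off its graph.

## 4 THEORETICAL GUARANTEES

Below, $C_0$ is an absolute constant.

**Theorem 1** *(Linear regimes).* *Let Assumptions 1, 2 and 3 hold, let $T\ge N^{C_0}$, and suppose that*
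$$\zeta\ge C\big(\Delta^{-2}\log 2K+\log N\big).$$
*With probability at least $1-1/N$, and in $N^{C_0}$ operations, POLLUX returns $K$ and the graphs $\mathcal G^1,\dots,\mathcal G^K$ exactly, up to relabelling. It also returns every coefficient to within $N^{-3}$.*

**Theorem 2** *(Non-linear regimes).* *Let Assumptions 1, 2 and 4 hold, let $T\ge N^{C_0}$, and suppose that*
$$\zeta\ge C\big(\Delta^{-2}+\log N\big)\log 2K.$$
*With probability at least $1-1/N$, and in $N^{C_0}$ operations, POLLUX returns $K$ and answers $N$ adaptively chosen requests, under one fixed relabelling of the regimes. A request consists of a regime $u$ and a function $\Phi$ with $|\Phi|\le1$, computable in $N$ operations. The answer is within $1/N$ of $\mathbb E_u\Phi(S)$.*

Thus any single-regime method that uses the data only through averages of bounded functions can be run on each regime. Gradient descent with clipped gradients on CASTOR's neural network objective is one example.

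**Corollary 1** *(Regime indices).* *In either setting, fix $\ell'\ge C\log N$. Call $t$ interior if $[t-\ell',t+\ell']$ lies in one visit. A nearest-mean rule mislabels any given interior time with probability at most $1/N+4Ke^{-c\ell'\Delta^2}$. If $\ell'\ge C\Delta^{-2}\log T$, it labels all interior times correctly with probability at least $1-2/N$.*

*Proof.* The three statements are proved in Appendices A–D.

**Theorem 3** *(Shorter regimes cannot be learned).* *Let $K=2^k$ with $k\ge20$, let $0<\Delta\le1$, and put $\rho=5\zeta\Delta^2/k$. Let $T$ be a multiple of $\zeta$ with*
$$\zeta K^3\le T\le K^{\frac15\log_2(1/\rho)-2}.$$
*For every estimator that outputs one graph, there is a linear instance on which the output is one of the $K$ true graphs with probability at most $K^{-1/2}$. The instance has $d=4k$, $L=1$, $\kappa=2$, minimum duration $\zeta$, separation $\Delta^2$, edge weights $\Delta\sqrt{10/k}$, and $|\mathcal E_u|\ge T/(2K)$.*

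*Proof.* See Appendix E.

For $\Delta\ge1/K$, these instances satisfy Assumptions 1–3 with $N=K^2$. On that class, polynomial time and data suffice when $\zeta\ge C\Delta^{-2}\log K$, while no polynomial amount of data suffices when $\zeta=o(\Delta^{-2}\log K)$. The computational and statistical thresholds therefore agree up to a constant factor.

## 5 RELATED WORKS

**Causal discovery with regimes.** RPCMCI (Saggioro et al., 2020), CASTOR and FANTOM (Rahmani & Frossard, 2025b) alternate between assigning regimes and fitting graphs. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) prove that switching models are identifiable from their exact law. None of these results gives a polynomial bound on the time or the data needed for recovery. Our last step, from one covariance to one graph, is the ordering method of Ghoshal & Honorio (2018) and Chen et al. (2019).

**Mixtures with known segmentation.** The closest algorithmic results assume that the data arrive in pieces, each generated by one model. For linear dynamical systems, Chen & Poor (2022) need pieces whose length grows polynomially with $K$, and Bakshi et al. (2023) need a linear independence condition. For mixed linear regression, Kong et al. (2020a) use batches of size about $\sqrt K$. Kong et al. (2020b) reach size $\log K$ in quasi-polynomial time. To our knowledge, no earlier algorithm runs in polynomial time at logarithmic duration with unknown switches.

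**Techniques.** Compressing moments degree by degree is due to Liu & Li (2022), and Diakonikolas & Kane (2024) generalized it. Here it is applied with unknown, regime-dependent covariances, using the inner product of Bargmann (1961). Lemma 6 is a variant of the multi-view spectral method (Anandkumar et al., 2012). Theorem 3 is an analogue for graphs of the lower bound of Regev & Vijayaraghavan (2017), and it uses the classical Gilbert–Varshamov argument.

## 6 CONCLUSION

Regimes far too short to fit a graph can still be learned exactly and efficiently. Some limits remain. The exponent $C_0$ is large, so we do not propose POLLUX as a practical method. The schedule may not react to the noise. Theorem 2 needs separating features, and it does not solve the single-regime non-linear problem. We do not know whether its extra logarithm can be removed.

## REFERENCES

- Anandkumar, Hsu, Kakade (2012). A method of moments for mixture models and hidden Markov models. COLT.
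- Bakshi, Liu, Moitra, Yau (2023). Tensor decompositions meet control theory. arXiv:2307.06538.
- Balsells-Rodas, Matsui, Mediano, Wang, Li (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- Bargmann (1961). On a Hilbert space of analytic functions and an associated integral transform. Comm. Pure Appl. Math. 14.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities*.
- Chen, Drton, Wang (2019). On causal discovery with an equal-variance assumption. Biometrika 106.
- Chen, Poor (2022). Learning mixtures of linear dynamical systems. arXiv:2201.11211.
- Diakonikolas, Kane (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- Ghoshal, Honorio (2018). Learning linear structural equation models in polynomial time and sample complexity. AISTATS.
- Hulsman, Balsells-Rodas, Magliacane (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
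- Janson (1997). *Gaussian Hilbert Spaces*.
- Kong, Somani, Song, Kakade, Oh (2020a). Meta-learning for mixed linear regression. ICML.
- Kong, Somani, Kakade, Oh (2020b). Robust meta-learning for mixed linear regression with small batches. arXiv:2006.09702.
- Liu, Li (2022). Clustering mixtures with almost optimal separation in polynomial time. STOC.
- Rahmani, Frossard (2025a). Causal temporal regime structure learning. arXiv:2311.01412.
- Rahmani, Frossard (2025b). Flow based approach for dynamic temporal causal models with non-Gaussian or heteroscedastic noises. arXiv:2506.17065.
- Regev, Vijayaraghavan (2017). On learning mixtures of well-separated Gaussians. FOCS.
- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18.
- Saggioro, de Wiljes, Kretschmer, Runge (2020). Reconstructing regime-dependent causal relationships from observational time series. Chaos 30.

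## A PRELIMINARIES

We use three standard facts about a standard Gaussian vector $G$.

- If $f$ is 1-Lipschitz, then $\operatorname{Var}f(G)\le1$ and $\mathbb P(|f(G)-\mathbb Ef(G)|>x)\le2e^{-x^2/2}$ (Boucheron et al., 2013).
- If $f$ is a polynomial of degree $p$, then $\mathbb E|f(G)|^4\le9^p(\mathbb E|f(G)|^2)^2$ (hypercontractivity; Janson, 1997).
- $\mathbb P(|G^\top MG-\operatorname{tr}M|>x)\le2\exp(-c\min(x^2/|M|^2,\,x/\|M\|_{\rm op}))$ (Hanson–Wright; Rudelson & Vershynin, 2013).

**Lemma 1** *(Forgetting).* *Let Assumption 1 hold and let $\zeta\ge2\kappa\log\kappa$. Each regime has a stationary version. For these versions and for the switched series:*

*(a) $\mathbb E|S_t|^2\le Cd$, and every finite stretch $(S_t)_{t\in I}$ is a $C$-Lipschitz function of the noise.*

*(b) Up to total variation $C\sqrt d\,e^{-b/(2\kappa)}$, the future $(X_r)_{r>t+b}$ is independent of $(X_r)_{r\le t}$. If the regime is $u$ on $(t,t']$, then $(X_r)_{t+b<r\le t'}$ has the stationary law of $u$, up to the same error.*

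*Proof.* An interval of $j$ steps meets at most $j/\zeta+2$ visits. Over such an interval, the distance between two runs with the same noise is therefore multiplied by at most $\kappa^{j/\zeta+2}e^{-j/\kappa}\le\kappa^2e^{-j/(2\kappa)}$.

(a) Changing $\epsilon_r$ by $e$ moves $S_t$ by at most $\kappa^3e^{-(t-r)/(2\kappa)}|e|$. Change the noises one at a time and apply Young's convolution inequality to get the Lipschitz bound.

Runs started from $0$ at times $r-1$ and $r$ differ at time $r$ by at most $\kappa\sqrt d+\kappa|\epsilon_r|$. Summing the contracted differences over $r$ bounds $\mathbb E|S_t|^2$. It also shows that a run of one regime converges, as its starting time tends to $-\infty$, to a stationary process.

(b) Start two runs at time $t$ from states $s,s'$, and give them the same noise for $b$ steps. They reach states $\tilde s,\tilde s'$ with $|\tilde s-\tilde s'|\le\kappa^2e^{-b/(2\kappa)}|s-s'|$.

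Now compare the laws of the futures started from $\tilde s$ and $\tilde s'$. In causal order, each coordinate is conditionally Gaussian with variance one. Along a given future path, the conditional means differ only during the first $L$ steps. By the chain rule, the KL divergence is at most $L\kappa^2|\tilde s-\tilde s'|^2/2$. Apply Pinsker's inequality, and average over independent $s,s'$ drawn from the law of $S_t$ or the stationary law. ∎

We write $\delta$ for a common bound on the errors from Lemma 1(b) that arise from gaps of length at least $n/2$, or from the gaps inside one view. By enlarging $C_1$ and then $C$, **we can make $\delta$ smaller than any prescribed power of $1/N$.** The duration hypotheses also give $4K\le2^m\le8N$.

**Lemma 2.** *In the linear case, $\Gamma_u=\mathbb E_uSS^\top$ satisfies $cI\preceq\Gamma_u\preceq CI$, and $|\Gamma_u-\Gamma_v|\ge c\Delta$ for $u\neq v$. In both cases $\phi$ has at most $N^3$ coordinates, and $|\gamma_u-\gamma_v|\ge\alpha$ for $u\ne v$.*

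*Proof.* The upper bound follows from Lemma 1(a). Given the observations before time $t-L$, the vector $(\epsilon_{t-L},\dots,\epsilon_t)$ is an invertible affine function of $S_t$ whose linear part has norm at most $C$. This gives the lower bound.

Let $\lambda_i\in[c,C]$ be the eigenvalues of $\Gamma_v^{-1/2}\Gamma_u\Gamma_v^{-1/2}$. By the chain rule,
$$\Delta^2\le\mathrm{KL}\big(\mathcal N(0,\Gamma_u)\,\|\,\mathcal N(0,\Gamma_v)\big)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le C|\Gamma_u-\Gamma_v|^2.$$
Finally, $|2N^8\gamma_u-\Gamma_u|\le\mathbb E_u|S|^4/N^8\le N^{-5}$, so the $\gamma_u$ are $\alpha$ apart. In the non-linear case this follows directly from Assumption 4. ∎

## B CANCELLING THE SWITCHES

**Lemma 3.** *Let $B\ge N^{72}$, $\delta\le1/B$ and $T\ge96NB^2$. Draw $t$ uniformly from $\mathcal I=\{2B,\dots,T-B\}$. There are nonnegative weights $W_u$ and $W'_u$, each family with sum at most one, such that for all $|\Phi|\le1$,*

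$$\mathbb E[\omega_t\Phi(\mathbf Y_t)]=\sum_uW_u\,P_u^{\otimes4}(\Phi)+O(\delta+n/T),\tag{4}$$

$$\mathbb E[\omega'_t\Phi(\mathbf Y_t)]=\sum_uW'_u\,P_u^{\otimes4}(\Phi)+O(N^{23}B^{-1/3}).\tag{5}$$

*Every regime has $W'_u\ge1/(8N)$ or $W_u\ge\alpha^2/(24NB)$.*

*Proof.* Fix $t$. Both weights depend only on the data up to time $t+n$, and the views begin after $t+2n$. So both expectations factorize, up to $O(\delta)$. If the regime is $u$ throughout $[t,t+9n]$, Lemma 1(b) also gives
$$\mathbb E\Phi(\mathbf Y_t)=P_u^{\otimes4}(\Phi)+O(\delta).\tag{6}$$

**Proof of (4).** Put $\mu_t=\mathbb E\phi(S_t)$. By Lemma 1(b),
$$\mathbb E\omega_t=\langle\mu_t-\mu_{t-1},\ \mu_{t+n}-\mu_{t-n}\rangle+O(\delta).$$
Call $[\sigma,\sigma+n)$ the *zone* of a switch $\sigma$. If $t$ lies in no zone, the regime is constant on $[t-n,t]$. Then $\mu_t-\mu_{t-1}=O(\delta)$, and so $\mathbb E\omega_t=O(\delta)$.

Suppose that $t$ lies in the zone of a switch from $v$ to $u$. Since $\zeta\ge10n$, the regime is $v$ on $[t-2n,t-n]$ and $u$ on $[t,t+9n]$. Hence (6) holds, and $\mu_{t+n}-\mu_{t-n}=\gamma_u-\gamma_v+O(\delta)$. Summing over the zone,

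$$\sum_{\sigma\le t<\sigma+n}\mathbb E\omega_t=\langle\mu_{\sigma+n-1}-\mu_{\sigma-1},\gamma_u-\gamma_v\rangle+O(n\delta)=|\gamma_u-\gamma_v|^2+O(n\delta).\tag{7}$$

Let $W_u$ be the sum of $|\gamma_u-\gamma_v|^2/|\mathcal I|$ over the switches into $u$ whose zones lie in $\mathcal I$. At most two zones meet $\mathcal I$ only partly. This proves (4).

**Proof of (5).** The variables $\omega_r,\omega_{r'}$ have covariance $O(\delta)$ when $|r-r'|\ge3n$, so $\operatorname{Var}\Omega_t=O(n/B)$. By Chebyshev's inequality, $|\Omega_t-\mathbb E\Omega_t|<B^{-1/3}/2$ except with probability $O(nB^{-1/3})$.

Let $\nu_t$ count the switches in $(t-B,t]$. By (7), $B\,\mathbb E\Omega_t\ge\alpha^2\nu_t-O(n)$. Put $\nu^*=2\alpha^{-2}B^{2/3}$. We obtain two facts:

- If $\nu_t\ge\nu^*$, then $\mathbb E\omega'_t=O(nB^{-1/3})$.
- If the regime is constant on $[t-2B,t]$, then $\mathbb E\Omega_t=O(\delta)$ and $\mathbb E\omega'_t\ge1/2$.

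Let $W'_u$ be the sum of $\mathbb E\omega'_t/|\mathcal I|$ over the $t\in\mathcal I$ for which the regime is $u$ on $[t,t+9n]$. Call the remaining times *bad*. Each bad time $t$ has a switch in $(t,t+9n]$.

By the first fact, it remains to count the bad times with $\nu_t<\nu^*$. In an interval of length $B$, let $t^*$ be the last such time. The interval contains fewer than $\nu^*$ switches up to $t^*$, so it contains at most $9n(\nu^*+1)$ such times. Their overall fraction is $O(n\nu^*/B)=O(N^{23}B^{-1/3})$. With (6), this proves (5).

**The weights.** Suppose that at least half of $\mathcal E_u$ lies in visits of length at least $6B$. At least half of the times $t$ in such a visit have $[t-2B,t+B]$ inside it. The second fact gives $W'_u\ge1/(8N)$.

Otherwise $u$ has at least $T/(12NB)$ visits. All but at most $4B$ of them begin with a switch whose zone lies in $\mathcal I$. Hence $W_u\ge\alpha^2/(24NB)$. ∎

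A *query* with weights $W$ and tolerance $\tau$ takes a possibly randomized function with $|\Phi|\le1$. It returns, to within $\tau$, one of
$$\sum_uW_uP_u^{\otimes4}(\Phi),\qquad\sum_{u,v}W_uW_v\,(P_u^{\otimes4}\otimes P_v^{\otimes4})(\Phi).$$

Call the data on $[t-2B,t+B]$, for $t$ uniform in $\mathcal I$, an *excerpt*. Independent excerpts let us answer queries. We average $\omega_t\Phi(\mathbf Y_t)$, or $\omega_t\omega_{t'}\Phi(\mathbf Y_t,\mathbf Y_{t'})$, over fresh excerpts and apply Hoeffding's inequality. Equation (4) bounds the total variation between two signed measures of norm at most one, so the bias at most doubles for pairs. The same holds for $\omega'$.

One trajectory supplies such excerpts. If we draw $M$ times independently, they are pairwise at least $4B$ apart except with probability $O(M^2B/T)$. By Lemma 1(b), the $M$ excerpts are therefore independent and identically distributed up to total variation
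$$O(M^2B/T+M\delta).\tag{8}$$

## C TESTING WHETHER TWO VIEWS SHARE A REGIME

Give real polynomials the inner product $\langle f,h\rangle=(f(\partial)h)(0)$, with norm $\|\cdot\|$. Monomials are orthogonal, with $\|z^\beta\|^2=\beta!$. Multiplication by $z_i$ is adjoint to $\partial_i$, and the norm is invariant under orthogonal changes of variables.

### C.1 THE MOMENTS OF $Z$

**Lemma 4.** *Let $Z=Z(Y,Y')$ with independent $Y\sim P_u$ and $Y'\sim P_v$. If $u=v$, then $\mathbb E|f(Z)|^2\le\|f\|^2$ for $f\in H_m$. If $u\ne v$, there are $a\in[1,N^3]$ and $q_j\in Q_j$ with the following properties, where $h_j=q_1\cdots q_j$ and $\lambda_j=a^j/k_j$.*

*(i) $\|q_jf\|\le2\|f\|$ for $f\in H_{j-1}$.*

*(ii) $\mathbb Ef(Z)=\lambda_j\langle f,h_j\rangle$ and $\mathbb E|f(Z)|^2\le3^j\lambda_j^2\|f\|^2$ for $f\in H_j$.*

*(iii) $\lambda_m\ge2^{20m}$ and $\mathbb P\big(|h_m(Z)|<64^{-m}\lambda_m\big)\le4^{-m}$.*

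*Proof in the linear case.* Let $\Sigma_u$ be the covariance of $c_2Y$. By Lemma 1(a), we can choose $c_2$ so that $\Sigma_u\preceq I/2$. Put
$$A=\Sigma_u-\Sigma_v,\qquad\Sigma=\Sigma_u+\Sigma_v\preceq I,\qquad q(z)=\tfrac12z^\top Az,\qquad a^2=\tfrac12|A|^2 .$$
Since $\mathbb EZZ^\top=A$ and $\mathbb EZ\bar Z^\top=\Sigma$,
$$\mathbb E\,e^{x^\top Z+y^\top\bar Z}=e^{q(x)+q(y)+x^\top\Sigma y}.$$
Apply $f(\partial_x)$, or $f(\partial_x)f(\partial_y)$, at the origin and use adjointness. With $\tilde f=e^{q(\partial)}f$, this gives, for $f\in H_j$,

$$\mathbb Ef(Z)=\frac{\langle f,q^j\rangle}{j!},\qquad\mathbb E|f(Z)|^2=\langle\tilde f,\tilde f\circ\Sigma\rangle\le\|\tilde f\|^2=\sum_{i=0}^j\frac{\|q(\partial)^if\|^2}{i!^2}.\tag{9}$$

The inequality follows by diagonalizing $\Sigma$. If $u=v$, then $q=0$, and the first claim follows.

Let $u\ne v$. Up to the order of coordinates, $A$ contains $\lfloor n/(L+1)\rfloor$ disjoint diagonal blocks equal to $c_2^2(\Gamma_u-\Gamma_v)$. By Lemma 2, $a^2\ge cn\Delta^2\ge2^{40}m$ once $c_1$ is small. Also $\|A\|_{\rm op}\le1/2$, so $a^2\le nd\le N^4$. Take $q_j=q/(a\sqrt j)$, so that $\lambda_jh_j=q^j/j!$.

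(i) The product rule gives $q(\partial)(qf)=q\cdot q(\partial)f+a^2f+(Az)^\top A\nabla f$. Pairing with $f$,
$$\|qf\|^2=\|q(\partial)f\|^2+a^2\|f\|^2+\sum_i\|(A\nabla f)_i\|^2 .$$
For $f\in H_{j-1}$ we have $\sum_i\|\partial_if\|^2=2(j-1)\|f\|^2$, so the last sum is at most $a^2\|f\|^2$. Let $s_j$ be the squared norm of multiplication by $q$ from $H_{j-1}$ to $H_j$, with $s_0=0$. By adjointness, $s_j\le s_{j-1}+2a^2$. Hence $s_j\le2ja^2$, which gives (i).

(ii) The mean is in (9). By adjointness again, $\|q(\partial)^if\|^2\le(2a^2)^i\frac{j!}{(j-i)!}\|f\|^2$. The sum in (9) is thus at most $\sum_i\binom ji2^i\lambda_i^2\|f\|^2$. This is at most $3^j\lambda_j^2\|f\|^2$, because $\lambda_i$ increases for $i\le a^2$.

(iii) We have $\lambda_m^2\ge(a^2/m)^m\ge2^{40m}$. Diagonalizing the quadratic forms in $Y$ and $Y'$ gives
$$\operatorname{Re}q(Z)=a^2+\sum_ib_i(G_i^2-1),\qquad|b_i|\le\tfrac18,\qquad\sum_ib_i^2\le\tfrac{a^2}4,$$
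with independent standard Gaussians $G_i$. Recall that $\mathbb Ee^{x(G_i^2-1)}\le e^{2x^2}$ for $|x|\le1/4$. Chernoff's bound with parameter $1/2$ yields $\mathbb P(\operatorname{Re}q(Z)\le a^2/2)\le e^{-a^2/8}\le4^{-m}$. Off this event, $|h_m(Z)|\ge2^{-m}\lambda_m$. ∎

*Proof in the non-linear case.* By Lemma 1(a), $\bar\chi_j$ is a $C/\sqrt\ell$-Lipschitz function of the noise. For small $c_2$, the covariance of $Z_j-\xi_j$ is therefore at most $I/2$. So the $Z_j$ are independent and identically distributed, with covariance at most $I$.

On $H_j$, the norm is the Euclidean norm of the coefficient tensor. With $a=|\mathbb EZ_1|$, independence gives $\mathbb Ef(Z)^2\le(1+a^2)^j\|f\|^2$. This settles the case $u=v$, where $a=0$.

If $u\ne v$, then $c_2\sqrt\ell\,\Delta\le a\le2N\sqrt\ell$, so $2^{20}\le a\le N^3$ for large $C_1$. Take $q_j=\langle\mathbb EZ_j,z_j\rangle/a$. Then (i), (ii) and the bound on $\lambda_m$ are immediate.

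Write $q_j(Z)=a+e+e'$, where $e$ is centred with variance at most $1/2$ and $e'\sim\mathcal N(0,1/2)$ is independent of it. On $[-a/2,a/2]$, the density of $q_j(Z)$ is at most $\mathbb P(|e|>a/4)+e^{-a^2/16}\le24/a^2$. Hence
$$\mathbb E|q_j(Z)/a|^{-1/2}\le\sqrt2+68/a\le2 .$$
Markov's inequality for the product of these $m$ independent variables bounds the probability in (iii) by $2^m/8^m$. ∎

### C.2 LEARNING THE TEST

**Lemma 5.** *Let $0<w_0\le1$. Using $(N/w_0)^{O(1)}$ operations and queries of tolerance $(w_0/N)^{O(1)}$, we can construct, with probability at least $1-N^{-2}$, a test $\psi(Y,Y')\in\{0,1\}$ with the following property. Whenever $W_u,W_v\ge w_0$, it equals $\mathbf 1\{u=v\}$ with probability at least $1-2^{-m}$ under $P_u\otimes P_v$. Evaluating it takes $N^{O(1)}$ operations.*

*Proof.* Put $\eta=2^{-14m}$. For a power of two $R\le2N^3$, put $\rho_j=R^j/k_j$. Call $R$ *admissible* if $\rho_m\ge2^{20m}$. For each admissible $R$, we build subspaces $V_j\subset H_j$ of dimension at most $K^2$, starting from $V_0=\mathbb R$.

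**Extension.** Let $U_j$ be the span of $Q_jV_{j-1}$. Its dimension is $r=N^{O(1)}$. For a standard complex Gaussian vector $G$ and $f\in U_j$, we have $\mathbb E|f(G)|^2=\|f\|^2$ and, by hypercontractivity, $\mathbb E|f(G)|^4\le81^m\|f\|^4$.

Apply Chebyshev's inequality to the entries of the empirical Gram matrix of an orthonormal basis. With $N^{O(1)}$ samples of $G$, the empirical mean of $|f(G)|^2$ lies within a factor $1\pm\eta/2$ of $\|f\|^2$ for all $f\in U_j$, except with probability $N^{-3}$. Gram–Schmidt for this empirical form gives a basis $f_1,\dots,f_r$ whose true Gram matrix is within $\eta$ of $I$ in operator norm.

We store each $f_i$ through its coefficients on the products of the bases of $Q_j$ and $V_{j-1}$. All these polynomials can then be evaluated at a point, level by level, in $N^{O(1)}$ operations.

**Compression.** Let $b(Z)\in\mathbb R^r$ have coordinates $\operatorname{Re}f_i(Z)/\rho_j$, clipped at $\pm2r3^m/\eta$. Let $b_{uv}$ be its mean under $P_u\otimes P_v$. Each entry of
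$$M=\sum_{u,v}W_uW_v\,b_{uv}b_{uv}^\top$$
is a rescaled query, which uses the first two views of each of two quadruples. The matrix $M$ is positive semidefinite and has rank at most $K^2$.

Obtain a symmetric estimate within $(\eta w_0)^2$ in operator norm. Let $\Pi$ project onto its eigenvectors with eigenvalue above $(\eta w_0)^2$. By Weyl's inequality, $\Pi$ has rank at most $K^2$. Moreover $(I-\Pi)M(I-\Pi)\preceq2(\eta w_0)^2I$, so
$$|(I-\Pi)b_{uv}|\le\sqrt2\,\eta\quad\text{whenever }W_u,W_v\ge w_0.\tag{10}$$
Define $Jx=\sum_ix_if_i$ and $V_j=J(\operatorname{range}\Pi)$. The images of the retained eigenvectors form a basis of $V_j$, and its Gram matrix is again within $\eta$ of $I$.

**Accumulated error.** Fix $u\ne v$ with $W_u,W_v\ge w_0$, and take $R$ with $R/2<a\le R$. This $R$ is admissible by Lemma 4(iii), and $2^{-m}\le\lambda_j/\rho_j\le1$. Let $e_j$ be the distance from $h_j$ to $V_j$, and put $x=J^*h_j$.

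By Lemma 4(ii), each unclipped coordinate of $b(Z)$ has second moment at most $2\cdot3^m$. Clipping thus moves its mean by at most $\eta/r$, and $|b_{uv}-(\lambda_j/\rho_j)x|\le\eta$. With (10), this gives $|(I-\Pi)x|\le3\cdot2^m\eta$.

The operator $JJ^*$ is within $\eta$ of the orthogonal projection onto $U_j$. By Lemma 4(i), $\|h_j\|\le2^m$, and $h_j$ is within $2e_{j-1}$ of $U_j$. Therefore
$$e_j\le\|h_j-J\Pi x\|\le2e_{j-1}+2^m\eta+3\sqrt2\cdot2^m\eta .$$
Since $e_0=0$, we get $e_m\le6\cdot4^m\eta\le2^{-9m}$.

**The test.** Let $\Lambda_R(Z)$ be the sum of $|f(Z)|^2$ over the basis of $V_m$ built at scale $R$. Set $\psi=1$ exactly when $\Lambda_R(Z)\le\rho_m$ for every admissible $R$.

If $u=v$, then $\mathbb E\Lambda_R\le2K^2$ by Lemma 4. The thresholds grow geometrically with $R$, so Markov's inequality gives $\mathbb P(\psi=0)\le4K^22^{-20m}\le2^{-m}$.

If $u\ne v$, take $R$ as above and let $f$ be the projection of $h_m$ onto $V_m$. By Lemma 4(ii),
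$$\mathbb P\big(|(f-h_m)(Z)|>\tfrac12\,64^{-m}\lambda_m\big)\le4\cdot3^m2^{12m}e_m^2\le4^{-m}.$$
With Lemma 4(iii), we find $|f(Z)|\ge2^{-7m-1}\rho_m$ except with probability $2\cdot4^{-m}\le2^{-m}$. By Cauchy–Schwarz, $|f(Z)|^2\le2\|f\|^2\Lambda_R\le2\cdot4^m\Lambda_R$. So $\Lambda_R\ge2^{-16m-3}\rho_m^2>\rho_m$, and $\psi=0$. ∎

## D PROOF OF THEOREMS 1 AND 2

### D.1 ISOLATING ONE REGIME

Let $p\le N^3$ be the dimension of $\phi$. Draw $\theta$ with independent coordinates uniform on $[-p^{-1/2},p^{-1/2}]$, and put $y_u=\langle\theta,\gamma_u\rangle\in[-\frac12,\frac12]$. Some coordinate of $\gamma_u-\gamma_v$ has size at least $\alpha/\sqrt p$, so
$$\mathbb P(|y_u-y_v|\le N^{-17})\le N^{-17}p/\alpha\le N^{-4}.$$
From now on we assume that the $y_u$ are $N^{-17}$ apart. This fails with probability at most $N^{-2}$.

**Lemma 6.** *Let $0<w\le1$. Using $N^2$ independent excerpts, $(N/w)^{O(1)}$ operations and queries of tolerance $(w/N)^{O(1)}$, we can produce, with probability at least $1-2N^{-2}$, a list of filters with these properties.*

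*(a) Each filter carries a number $y$ within $N^{-27}$ of $y_u$ for some regime $u$. For any $|\Phi|\le1$, two further queries give $\mathbb E_u\Phi(S)$ to within $3N^{-20}$.*

*(b) Every regime with $W_u\ge w$ has a filter.*

*Proof.* Put $\Theta=4N^{54}$, $w_0=w/(40N\Theta)$ and $\mathcal H=\{u:W_u\ge w_0\}$. Take $\psi$ from Lemma 5. Let $O_1,\dots,O_{N^2}$ be the first views of the excerpts, and define
$$\Psi(Y)=\big(\psi(O_i,Y)\big)_i,\qquad\Psi_v=\mathbb E_{Y\sim P_v}\Psi(Y).$$

**Reference views.** Call a view $O$ *good* for $u\in\mathcal H$ if
$$\sum_{v\in\mathcal H}\big|\mathbb E_{Y\sim P_v}\psi(O,Y)-\mathbf 1\{u=v\}\big|\le\tfrac12 .$$
For $O\sim P_u$ this sum has mean at most $K2^{-m}\le1/4$, so $O$ is good with probability at least $1/2$.

At least $0.7\,T/N-3B\ge T/(2N)$ times $t\in\mathcal I$ have regime $u$ on $[t,t+3n]$. So each $O_i$ is good for $u$ with probability at least $1/(5N)$. Except with probability $Ne^{-N/5}$, every $u\in\mathcal H$ has a good view.

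The mean responses of these good views form a matrix $I+E$ indexed by $\mathcal H$, where $E$ has absolute row sums at most $1/2$. The rows of its inverse, padded with zeros, give vectors $x_u$ with
$$\|x_u\|_1\le2,\qquad\langle x_u,\Psi_v\rangle=\mathbf 1\{u=v\}\quad(u,v\in\mathcal H).$$

**The filters.** For $y$ on a grid of spacing $1/\Theta$ in $[-\frac12,\frac12]$, consider
$$M(y)=\sum_vW_v\big(1-\Theta(y_v-y)^2\big)\Psi_v\Psi_v^\top .$$
Its entries are rescaled queries: two views supply the factors $\Psi_v$, and the other two supply the factors $y_v-y$, through $\langle\theta,\phi(S(Y))\rangle-y$. Obtain a symmetric estimate of $M(y)$ within $w/40$ in operator norm. If its top eigenvalue is at least $w/10$, list $y$ together with a top unit eigenvector $x$.

(b) Let $W_u\ge w$ and $|y-y_u|\le1/\Theta$. The regimes outside $\mathcal H$ contribute at least $-4N\Theta w_0=-w/10$ to $x_u^\top M(y)x_u$. This quadratic form is therefore at least $0.8w$. Since $|x_u|^2\le4$, the top eigenvalue of $M(y)$ is at least $w/5$, and $y$ is listed.

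(a) A listed pair satisfies $x^\top M(y)x\ge w/20$. Hence $\sum_vW_v\langle x,\Psi_v\rangle^2\ge w/20$, and the probabilities $\pi_v\propto W_v\langle x,\Psi_v\rangle^2$ obey
$$\sum_v\pi_v(y_v-y)^2<1/\Theta .$$
So some $u$ has $|y_u-y|\le N^{-27}$. Every other $y_v$ is at least $N^{-17}/2$ from $y$, which gives $1-\pi_u\le4N^{34}/\Theta=N^{-20}$.

Now query $\langle x,\Psi(Y^1)\rangle\langle x,\Psi(Y^2)\rangle\,\Phi(S(Y^3))$, and divide by the same query with $\Phi=1$. This gives $\sum_v\pi_v\mathbb E_v\Phi(S)$ to within $N^{-20}$, and (a) follows. ∎

### D.2 CHOICE OF PARAMETERS

We fix the parameters in the following order.

1. Lemma 6, with the weights $W'$ and $w=1/(8N)$, needs a tolerance $N^{-O(1)}$ that does not involve $B$. Choose $B=N^{O(1)}$, at least $N^{72}$, so that the error in (5) is below a quarter of it.
2. Lemma 6, with the weights $W$ and $w=\alpha^2/(24NB)$, then also needs a tolerance $N^{-O(1)}$.
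3. Both runs, and up to $N^3$ later requests, use $N^{O(1)}$ excerpts in all. This allows for every average to be within half its tolerance of its mean, except with total probability $N^{-2}$.
4. Choose $\delta=N^{-O(1)}$ and $C_0$ so that Lemma 3 applies, the error in (4) is below a quarter of the second tolerance, and (8) is below $N^{-2}$.

Use the same $\theta$ in both runs. By Lemma 3, every regime receives a filter in at least one of them. Two filters belong to the same regime exactly when their numbers $y$ differ by less than $N^{-17}/2$. Merging them yields $K$ and one filter per regime. The total failure probability is $O(N^{-2})\le1/N$. This proves Theorem 2.

### D.3 FROM COVARIANCES TO GRAPHS

In the linear case, request every coordinate of $\phi$ and multiply by $2N^8$. By Lemma 6 and the proof of Lemma 2, this gives estimates with $|\hat\Gamma_u-\Gamma_u|\le N^{-4}$.

Fix $u$. Let $I$ be a set of variables closed under taking instantaneous parents, and let $i\notin I$. The noise $\epsilon^i_t$ is independent of the lagged variables, $X_t^I$ and the parents of $i$, taken together. So
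$$\operatorname{Var}\big(X^i_t\mid X^I_t,\text{lags}\big)=1+\operatorname{Var}\Big(\sum_{j\notin I}[G^u_0]_{ij}X^j_t\ \Big|\ X^I_t,\text{lags}\Big).$$
This equals $1$ if all instantaneous parents of $i$ lie in $I$, and some $i\notin I$ has that property. Otherwise it is at least $1+cN^{-2}$, because $\Gamma_u\succeq cI$.

Conditional variances and regression vectors are $C$-Lipschitz functions of a covariance matrix with spectrum in $[c,C]$. Their estimates therefore have error $O(N^{-4})$. Start from $I=\emptyset$, and repeatedly add the variable with the smallest estimated conditional variance. Each added variable has all its instantaneous parents in $I$. Regressing it on $X^I_t$ and the lags gives its coefficients to within $O(N^{-4})$. Thresholding at $1/(2N)$ recovers $\mathcal G^u$. This proves Theorem 1. ∎

### D.4 PROOF OF COROLLARY 1

Let $\Xi_r=S_rS_r^\top$ in the linear case and $\Xi_r=\chi(S_r)$ otherwise. In both cases write $\Gamma_u=\mathbb E_u\Xi$. With probability at least $1-1/N$, we know every $\Gamma_u$ to within $N^{-4}$. Label $t$ by the estimate nearest to the average $\bar\Xi$ of $\Xi_r$ over $(t,t+\ell']$.

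Let $t$ be interior to a visit of $u$. Coupling with a stationary run gives $|\mathbb E\bar\Xi-\Gamma_u|\le Cde^{-\ell'/\kappa}\le N^{-4}$. For $v\ne u$, put $E=\Gamma_u-\Gamma_v$, so that $|E|\ge c\Delta$. Then
$$\mathbb P\big(|\langle\bar\Xi-\mathbb E\bar\Xi,E\rangle|>|E|^2/8\big)\le2e^{-c\ell'\Delta^2}.$$
In the non-linear case this is Gaussian concentration with Lemma 1(a). In the linear case it is Hanson–Wright, for a form with Frobenius norm $O(|E|/\sqrt{\ell'})$ and operator norm $O(1/\ell')$. Likewise $|\bar\Xi|\le CN$, except with probability $2e^{-c\ell'}$.

Off these events,
$$|\bar\Xi-\Gamma_v|^2-|\bar\Xi-\Gamma_u|^2=|E|^2+2\langle\bar\Xi-\Gamma_u,E\rangle\ge|E|^2/2\ge cN^{-2}.$$
Replacing the means by their estimates changes the left side by $O(N^{-3})$. A union bound over $v$, and then over $t$, gives the two claims. ∎

## E PROOF OF THEOREM 3

**A code.** Let $A$ be a uniformly random $k\times k$ matrix over $\mathbb F_2$. Put $\mathcal C=\{(y,Ay)\}$, whose dual is $\mathcal C^\perp=\{(A^\top z,z)\}$. A nonzero word lies in each of these with probability at most $2^{-k}$. At most $2^{0.94k}$ words of length $2k$ have weight at most $k/5$. Since $2\cdot2^{-0.06k}<1$, we can fix $A$ so that all nonzero words of $\mathcal C$ and $\mathcal C^\perp$ have weight above $k/5$.

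**The instances.** Put $\beta=\Delta\sqrt{10/k}\le1$. A word $x\in\mathbb F_2^{2k}$ defines the regime
$$X^{2i-1}_t=\epsilon^{2i-1}_t,\qquad X^{2i}_t=\beta x_iX^{2i-1}_t+\epsilon^{2i}_t\qquad(i=1,\dots,2k).$$
It satisfies Assumption 1 with $\kappa=2$, and distinct words give distinct graphs. The KL rate between two such regimes is $\beta^2/2$ times their Hamming distance. So each of the $K$ cosets $e+\mathcal C$ is a family of $K$ regimes with separation at least $\Delta^2$.

Choose a coset uniformly. Cut time into blocks of length $\zeta$, and give each block an independent uniform regime from that coset.

**All cosets look alike.** Let $p_0,p_1$ be the densities of one pair of coordinates over one block, for $x_i=0$ and $x_i=1$. Put $\bar p=(p_0+p_1)/2$ and $f=(p_0-p_1)/(p_0+p_1)$. Under $\bar p$, the function $f$ has mean zero, and
$$\mathbb Ef^2\le\int(\sqrt{p_0}-\sqrt{p_1})^2\le\mathrm{KL}(p_0\|p_1)=\zeta\beta^2/2=\rho .$$
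The hypothesis on $T$ forces $\rho<1$.

Let $f_i$ denote $f$ applied to the $i$th pair. Given the coset $e+\mathcal C$, the density of a block with respect to $\bar p^{\otimes2k}$ is
$$\frac1K\sum_{x\in e+\mathcal C}\prod_i\big(1+(-1)^{x_i}f_i\big)=\sum_{z\in\mathcal C^\perp}(-1)^{e\cdot z}\prod_{i:z_i=1}f_i .$$
The products on the right are orthogonal. The $\chi^2$ divergence of a block from $\bar p^{\otimes2k}$ is therefore at most $K\rho^{k/5}$.

Blocks are independent, so the whole trajectory has KL divergence at most $TK\rho^{k/5}\le1/K$ from a reference law that does not depend on the coset. By Pinsker's inequality, the total variation distance is at most $(2K)^{-1/2}$.

**Conclusion.** Under the reference law, the estimator's graph belongs to the chosen coset with probability at most $1/K$. Its average success probability is thus at most $1/K+(2K)^{-1/2}$.

There are at least $K^3$ blocks. By Chebyshev's inequality and a union bound, every regime occupies at least $T/(2K)$ steps, except with probability $4/K$. Given this event, the average success probability is at most
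$$\frac{1/K+(2K)^{-1/2}}{1-4/K}\le K^{-1/2}.$$
Some coset and some such schedule do no better than this average. ∎
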